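# NINES: Approximating the flow unavailability exponent in polynomial time, with a Chernoff bound for multicommodity flow on undirected networks of comparable capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Availability targets are quoted in "nines", that is, through the exponent ln(1/μ) of the failure probability μ. We ask whether this exponent can be approximated in polynomial time when links fail independently and no list of minimal failure sets is available. For disconnection of two nodes in any directed or undirected network with μ ≤ 1/2, one hundred maximum flow computations determine the exponent, with constant confidence, within a factor logarithmic in the input size. Approximating μ itself is #BIS-hard. For competing flows, we consider undirected networks with m links, optimal splittable rerouting, and nonzero capacities in [1/κ, 1]. If each flow alone has expected maximum flow at least λ, then the maximum concurrent flow is within a factor 1+ε of its median, except with probability O(exp(−cε²λ/(κ log² m))). The number of flows is arbitrary, and no assumption is made on the global minimum cut. It follows that, when the network carries 1+ε times its traffic at least half of the time, the exponent of the whole traffic matrix can be approximated in polynomial time. The factor is polylogarithmic for fixed κ and ε and failure probabilities at least 1/poly(m).

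## I. Introduction

A network provider needs to know how likely its network is to miss a demand after link failures. Liu and Lui [1] call this the flow availability estimation (FAVE) problem. It contains connectivity and maximum flow reliability as special cases, and adds competition among flows.

**Motivations.** The estimators of [1] are guided by *SEEDs*, the minimal link sets whose failure makes a flow fail. Their cost is at least linear in the number of SEEDs. Already N parallel two-link paths have 2^N equally likely SEEDs. Some loss in accuracy appears unavoidable on general networks, because a relative-error approximation of the two-terminal failure probability is #BIS-hard [2]. We therefore study the exponent ln(1/μ).

**High level ideas.** We show that the exponent is governed by a quantity that ordinary samples reveal: the expected number of link-disjoint paths that survive the failures.

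For one flow, we couple the zero-variance sequential sampler with an ordinary sample and charge each surviving path to the sampler's relative entropy.

For many flows, the difficulty is that one configuration can have a very large number of failed links whose repair would help. We control these links by martingales indexed only by the few *working* links of a cut. A metric embedding then turns the dual prices of multicommodity flow into a random cut. The flow-cut gap thus enters the tail exponent only, and the throughput is still located within 1+ε.

**Contributions.** Links fail independently throughout.

- In any network, if ν is the expected maximum number of link-disjoint working s–t paths, then s and t are disconnected with probability at most e^{−ν/2} (Theorem 1).
- When that probability is at most 1/2, a constant number of maximum flow computations approximates its exponent within a logarithmic factor. The factor is constant if a fixed slack p → p^{1+ε} in the link failure probabilities is allowed (Theorem 2).
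- Our main theorem is a Chernoff bound for the maximum concurrent flow of any traffic matrix, in any undirected network with capacity ratio κ (Theorem 4).
- In that setting, and with ε headroom, we approximate the exponent of the traffic matrix (Theorem 5). One priority policy gives every flow an exponent within the same factor of the best it could get under any policy (Theorem 6).

**Organization.** Section II covers related work and tools, and Section III defines the problem. Section IV treats one flow and Section V treats many. Section VI examines illustrative networks, Section VII discusses capacity planning, and Section VIII concludes.

## II. Related Work & Preliminaries

### A. Network Reliability Estimation

**Connectivity.** Karger [3] gave a fully polynomial randomized approximation scheme (FPRAS) for all-terminal unreliability. It covers two terminals when their minimum cut has the order of the global minimum cut. Feng, Fu and Guo [2] gave an FPRAS for the probability that two terminals *are* connected, and proved that the complementary probability is #BIS-hard to approximate. The importance samplers of [1] and [4] have bounded or vanishing relative error as the link failure probabilities tend to zero on a fixed network.

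**Random flows.** Karger's sampling theorem [5] concentrates all cuts of an undirected graph when every cut has expected capacity Ω(log n) times the largest link capacity. A single relay node of degree two violates this hypothesis. Limit theorems are known for maximum flow on lattices [6], and for uniform multicommodity flow on complete graphs [7] and hypercubes [8].

**Percolation.** Aizenman et al. [9] showed that rare disconnection yields many disjoint paths after a small increase of the link density. Our upper bounds on the exponent are versions of their argument, while the lower bound in Theorem 1 goes in the opposite direction. Diskin et al. [10] prove exponential disconnection bounds on supercritical transitive graphs. Theorem 1 needs no symmetry, but it is stated in terms of the expected surviving flow and does not replace their result.

### B. Comparisons with Classical Work

| Result | Networks | Traffic | Guarantee |
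|---|---|---|---|
| [1] | SEEDs supplied | many flows | relative error as p → 0 |
| [3] | undirected, s–t cut comparable to global cut | connectivity | FPRAS |
| [5] | undirected, all expected cuts large | cuts | 1±ε |
| [7], [8] | complete graph, hypercube | uniform | limit theorem |
| Theorem 2 | all | connectivity | exponent within a log factor |
| Theorem 4 | undirected, capacity ratio κ | any matrix of well-connected pairs | throughput within 1+ε |

We know of no earlier polynomial-time polylogarithmic approximation of the two-terminal exponent on general graphs. Nor do we know an earlier 1+ε concentration theorem for concurrent flow on general graphs that assumes only pairwise terminal connectivity.

Several ideas are borrowed. Turning relative entropy into a sequential coupling is due to Marton [11]. Counting failed links between clusters by inclusion–exclusion of centered sums is due to Aizenman, Kesten and Newman [12], and Hutchcroft [13] gave a martingale form. Splitting a link into parallel strands appears in [3]. The entropy method and Herbst's argument are presented in [14].

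### C. Tools

We use the chain rule for relative entropy KL, the max-flow min-cut theorem, and the following facts.

**(P1)** If Y > 0, then E_Q ln Y ≤ KL(Q‖P) + ln E_P Y [14].

**(P2)** Let N be the maximum number of link-disjoint working s–t paths under independent failures. The BK inequality [15] gives P[N ≥ a+b] ≤ P[N ≥ a]·P[N ≥ b] for integers a, b ≥ 0.

**(P3)** Bourgain's theorem [16], in the form used in [17]: there is an absolute constant C₀ ≥ 1 with the following property. For every pseudometric d on n ≥ 2 points there are weights β_U ≥ 0 on the subsets U such that
$$d(u,v)\le \sum_{U\text{ separates }u,v}\beta_U\le C_0\ln n\cdot d(u,v)\qquad\text{for all }u,v.$$

## III. Problem Definition

The network is a loopless multigraph G = (V,E) with m links and no isolated nodes, so n = |V| ≤ 2m. Put **L = ln(4m)**.

Link e has a random capacity X_e, which takes finitely many values in {0} ∪ [1/κ, 1], where κ ≥ 1. The X_e are independent. A link *fails* if X_e = 0 and *works* otherwise. Let p_e = P[X_e = 0] ∈ (0,1) and p_min = min_e p_e.

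Flow i has distinct endpoints s_i, t_i and demand d_i > 0. For a capacity vector x, let F_i(x) be the maximum s_i–t_i flow. Let N_i(x) be the maximum number of link-disjoint working s_i–t_i paths. Then N_i/κ ≤ F_i ≤ N_i.

**Definition 1.** The *throughput* θ(x) is the largest α such that the demands αd_i can be routed simultaneously and fractionally within the capacities x.

Linear programming duality gives [18]
$$\theta(x)=\min\Big\{\sum_e x_e\ell_e:\ \ell\ge0,\quad 0\le y_i\le \operatorname{dist}_\ell(s_i,t_i),\quad \sum_i d_iy_i=1\Big\},\tag{1}$$
where distances are taken in the full graph G.

**Definition 2.** An event of probability μ has *exponent* ln(1/μ). The exponent of the traffic matrix is that of the event θ(X) < 1.

**Definition 3.** The traffic matrix has *headroom* ε if P[θ(X) ≥ 1+ε] ≥ 1/2.

## IV. Algorithm Design

This section treats one pair s, t. Links may be directed or undirected, and capacities play no role. Write N for the maximum number of link-disjoint working s–t paths, ν = EN, and μ = P[N = 0]. We assume that G has an s–t path.

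### A. From the Zero-Variance Sampler to Ordinary Samples

**Theorem 1.** *Let Ω = Σ_e (1−p_e)/p_e. Then*
$$\frac{\nu}{2}\ \le\ \ln\frac1\mu\ \le\ \nu\ln\frac{e\Omega}{\nu}.$$

**Proof.** *Lower bound.* Let P be the product law of the link states. Let Y have the zero-variance law Q = P(· | s ↛ t), so that KL(Q‖P) = ln(1/μ).

Explore Y from S = {s}. While some unexamined link leads from S to a node v ∉ S, examine the first such link, and add v to S if the link works. At termination, the history alone implies s ↛ t. Given a terminal history, the unexamined links therefore have the same law under Q as under P.

Fix a nonterminal history H with Q(H) > 0. Let e be the next link and v its outer endpoint. Put
$$r=1-p_e,\qquad r'=Q(e\text{ works}\mid H),\qquad b=Q(v\to t\mid H,\ e\text{ fails}).$$
With e working, s misses t exactly when both s and v miss t with e failed. Bayes' rule gives
$$\frac{r'}{1-r'}=\frac r{1-r}(1-b),\qquad\text{so}\qquad r'\le r\quad\text{and}\quad b=\frac{r-r'}{r(1-r')}.$$

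Obtain Y⁺ from Y by *repairing* each examined failed link with probability (r−r′)/(1−r′), using independent coins. Given all earlier examinations and coins, the next examined link works in Y⁺ with probability exactly r. The unexamined links have their product law. Thus every link is assigned once, in an adaptive order, with its correct conditional probability. Hence Y⁺ has law P.

Take a working s–t path in Y⁺, and consider the link e by which it leaves the final set S for the last time. This link was examined and failed in Y, so it was repaired. The rest of the path has no node in S. Its links are unexamined, and so they work in Y. Thus the outer endpoint of e reaches t in Y. Link-disjoint paths give distinct links e, and therefore
$$\nu\le\sum_H Q(H)\,(r-r')\,b=\sum_H Q(H)\frac{(r-r')^2}{r(1-r')}.$$

The relative entropy of two coins satisfies
$$\operatorname{kl}(r'\|r)=\int_{r'}^{r}\frac{u-r'}{u(1-u)}\,du\ \ge\ \frac{(r-r')^2}{2r(1-r')}.$$
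By the chain rule, Σ_H Q(H) kl(r′‖r) = KL(Q‖P). Hence ν ≤ 2 ln(1/μ).

*Upper bound.* A configuration z with N(z) = j has a set R of j working links whose failure disconnects s from t. The pair (z−R, R) determines z, and
$$P(z)=P(z-R)\prod_{e\in R}\frac{1-p_e}{p_e}.$$
Thus P[N = j] ≤ μΩ^j/j!. For ρ > 0, Jensen's inequality gives ρ^ν ≤ Eρ^N ≤ μe^{ρΩ}. Take ρ = ν/Ω. ∎

**Remark.** The sampler may suppress far more than ln(1/μ) links. Only those that lead on to t are charged. This contributes a second factor of r−r′, which matches the quadratic behaviour of relative entropy.

### B. The NINES Algorithm

A very reliable link contributes at most one path to N. To account for its reliability, put w_e = ln(1/p_e) and W = Σ_e w_e. Replace each link e by an independent Poisson(w_e) number of unit *strands*. The link is still absent with probability p_e.

Let φ(w) be the expected maximum flow through the strands. Let ψ(w) be the exponent of disconnection.

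**Lemma 1.** *For every ε > 0,*
$$\frac{\varphi(w)}2\le\psi(w)\le\min\Big\{\varphi(w)\ln\frac{eW}{\varphi(w)},\ \ \ln\Big(1+\frac1\varepsilon\Big)\,\varphi\big((1+\varepsilon)w\big)\Big\}.$$
*If μ ≤ 1/2, then both N and the strand flow have mean at least 1/2 and variance at most three times the squared mean.*

**Proof.** Represent the strands of e as Poisson points in [0,w_e], and divide this interval into J equal parts. Regard each part as a parallel link that works if it contains a point. This leaves μ unchanged.

As J → ∞, Ω tends to W. The number of disjoint paths converges almost surely to the strand flow and is dominated by it, so its first two moments converge. Theorem 1 gives the lower bound and the first upper bound.

For the second upper bound, start with intensities (1+ε)w and let N′ be the strand flow. Delete each strand with probability ε/(1+ε). What remains has intensities w. Given the initial strands, a fixed minimum cut is entirely deleted with probability (ε/(1+ε))^{N′}. Apply Jensen's inequality.

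Finally, summing (P2) over a ≥ 1 and b ≥ 0 gives E[N(N+1)/2] ≤ ν(1+ν), so Var N ≤ ν²+ν. If μ ≤ 1/2, then ν ≥ 1/2 and Var N ≤ 3ν². These bounds pass to the limit J → ∞. ∎

> **Algorithm 1 (NINES).**
> 1. Draw 100 independent capacity vectors with Poisson(w_e) entries.
> 2. Compute the maximum s–t flow in each.
> 3. Return the average $\hat\varphi$.

**Theorem 2.** *Suppose μ ≤ 1/2. Each of the following holds with probability at least 0.88.*

1. *Algorithm 1 satisfies $\hat\varphi/3\le\ln(1/\mu)\le2\hat\varphi\ln(2eW)$.*
2. *When run with intensities (1+ε)w, it satisfies*
$$\frac{\psi(w)}{2\ln(1+1/\varepsilon)}\le\hat\varphi\le3\,\psi\big((1+\varepsilon)w\big).$$

**Proof.** By Lemma 1 and Chebyshev's inequality, the average differs from its mean by more than half the mean with probability at most 0.12. Substitute into Lemma 1, using φ ≥ 1/2. ∎

**Remark.** For rational p_e, W is at most the bit length of the input. The median of O(log(1/δ)) runs has error probability at most δ. The number of maximum flow computations depends neither on μ nor on the number of SEEDs.

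## V. Generalization to Multiple Flows

From now on G is undirected.

### A. Conditions for Concentration

Let Z be a nondecreasing function on [0,1]^E. Its *gain* at link e is
$$\Delta_e(x)=Z(x\text{ with }x_e\text{ set to }1)-Z(x).$$
The *components of x* are those of the graph of working links.

**Definition 4.** Z is *B-cut-bounded at x* if there is a random set S ⊆ V, whose law may depend on x, such that:

1. the expected number of working links crossing S is at most B;
2. Δ_e(x) ≤ 3·P[e crosses S] for every link e;
3. Δ_e(x) = 0 whenever the endpoints of e lie in different components of x.

Nothing is assumed about the number of *failed* links crossing S. The next lemma will control them.

A *frame* c is a set R of links with an orientation of each. Let U₀ be the set of tails and U₁ the set of heads. For j = 0,1, let T_j(x) be the set of links outside R that have an endpoint reachable from U_j by working links outside R.

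Number the links 1,…,m. Suppose that for each e and each past x_{<e} we have a function a_e(x_{<e}; u). Suppose it has mean zero and variance v_e(x_{<e}) when u is distributed as X_e. Put
$$\mathcal V=\sum_e v_e(X_{<e}),\qquad A_c=\sum_{e\in T_0(X)\cap T_1(X)}a_e(X_{<e};X_e).$$

**Lemma 2.** *If γ > 0 and γ|a_e| ≤ 1 always, then every fixed frame c satisfies*
$$\mathbb E\exp\big(\gamma A_c/4-\gamma^2\mathcal V\big)\le1.$$

**Proof.** Call T a *stopping set* if T(x′) = T(x) whenever x′ agrees with x on T(x). The sets ∅, T₀, T₁ and T₀∪T₁ are stopping sets. Indeed, the states of the links outside R that touch a reachable set determine that set.

A stopping set partitions the sample space into cylinders. On each cylinder, T and the capacities in T are fixed, and the other capacities have their original independent laws. Reveal those other capacities in increasing order. When e is reached, all of X_{<e} is known. Since e^z ≤ 1+z+z² for |z| ≤ 1, the conditional expectation of exp(±γa_e − γ²v_e) is at most 1.

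Writing M_T = Σ_{e∉T} a_e(X_{<e};X_e) and using v_e ≥ 0, we obtain
$$\mathbb E\exp(\pm\gamma M_T-\gamma^2\mathcal V)\le1.$$
By inclusion–exclusion,
$$A_c=M_\emptyset-M_{T_0}-M_{T_1}+M_{T_0\cup T_1}.$$
Hölder's inequality with four equal exponents finishes the proof. ∎

**Remark.** We sum over the *complements* of the explored sets. This lets the coefficients be adapted to a fixed link order that has nothing to do with either exploration.

**Theorem 3.** *Let Z: [0,1]^E → [0,M] be nondecreasing with all gains at most 1, and let B ≥ 1. Suppose Z is B-cut-bounded at X outside an event of probability at most e^{−M/200}/m. Then for 0 ≤ u ≤ B,*
$$P\big[\,|Z(X)-\mathbb EZ(X)|\ge u\,\big]\le2\exp\Big(-\frac{u^2}{8\cdot10^4\,BL}\Big).$$

**Proof.** Fix 0 < |τ| ≤ 1/200, and let Q have density proportional to e^{τZ} with respect to P. We bound K = KL(Q‖P). The density is at most e^{|τ|M}, so the exceptional event has Q-probability at most 1/m.

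*Step 1: entropy in terms of gains.* Fix e and the past x_{<e}. Let h(u) be the P-expectation of e^{τZ} with this past and with x_e set to u. Put g = ln h and
$$a_e(u)=\operatorname{sgn}(\tau)\big(\mathbb E g(X_e)-g(u)\big),\qquad J_e=\frac{\operatorname{Cov}(h(X_e),g(X_e))}{\mathbb Eh(X_e)}.$$
The function sgn(τ)g is nondecreasing and has oscillation at most |τ|. So a_e is centered, |a_e| ≤ |τ|, and a_e(0) ≥ 0.

The conditional relative entropy of X_e is E[hg]/Eh − ln Eh. By Jensen's inequality it is at most J_e. For independent copies U, U′ of X_e,
$$\operatorname{Cov}(h,g)=\mathbb E\big[\,|h(U')-h(U)|\,|g(U')-g(U)|\,\mathbf 1\{U'>U\}\big].\tag2$$
This is at least (min h)·Var g ≥ e^{−|τ|}·Eh·v_e, so v_e ≤ 2J_e. With J = E_Q Σ_e J_e, we obtain
$$K\le J,\qquad \mathbb E_Q\mathcal V\le2J.\tag3$$

We now bound (2) from above. For u′ > u,
$$|h(u')-h(u)|\le2|\tau|\,\mathbb E\big[e^{\tau Z}\Delta_e\mid x_{<e},\,X_e=u\big].$$
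Moreover, E[|g(U′)−g(u)|·1{U′>u}] equals a_e(0) when u = 0, and is always at most |τ|. Substituting into (2) and summing over e gives
$$J\le2|\tau|\,\mathbb E_Q\Big[\sum_{e\text{ failed}}\Delta_e\,a_e(0)+|\tau|\sum_{e\text{ working}}\Delta_e\Big].\tag4$$
The bracket is at most m|τ|, so the exceptional event contributes at most |τ| to its expectation. Outside that event, conditions 1 and 2 give Σ_{e working} Δ_e ≤ 3B.

*Step 2: the failed links.* Given a nonexceptional X, draw S from Definition 4. Let c be the frame of working links crossing S, oriented out of S. On the exceptional event take c empty, so that A_c = 0.

Working paths that avoid R cannot cross S. Hence every link of T₀∩T₁ crosses S and lies outside R. It is therefore failed, and contributes a_e(0) ≥ 0 to A_c.

Conversely, let a failed link join u ∈ S to v ∉ S within one component of X. Follow a working path from u to v until it first meets a link of R. This shows that u is reachable from U₀ without using R. Likewise v is reachable from U₁. So the link belongs to T₀∩T₁.

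Conditions 2 and 3 now give Σ_{e failed} Δ_e a_e(0) ≤ 3E_S A_c for nonexceptional X. Including the draw of S in E_Q, (4) yields
$$J\le6|\tau|\,\mathbb E_QA_c+8B\tau^2.\tag5$$

*Step 3: paying for the frame.* There are at most (2m)^r frames with r links. So the weights ω(c) = ½(4m)^{−|R|} sum to at most 1. Set γ = 1/(192|τ|) and
$$Y=\sum_{c'}\omega(c')\exp(\gamma A_{c'}/4-\gamma^2\mathcal V).$$
Lemma 2 gives E_P Y ≤ 1, so E_Q ln Y ≤ K by (P1). Pointwise,
$$\gamma A_c/4-\gamma^2\mathcal V\le\ln Y+|R|L+\ln2.$$
Using (3), E_Q|R| ≤ B and ln 2 ≤ BL, we get
$$\mathbb E_QA_c\le\frac4\gamma(J+2BL)+8\gamma J.$$
Inserting this into (5),
$$J\le4608\,\tau^2(J+2BL)+J/4+8B\tau^2.$$
Since 4608τ² ≤ 1/4, it follows that K ≤ J ≤ σ²τ², where σ² = 2·10⁴BL.

*Step 4: Herbst's argument.* Let Λ(τ) = ln E e^{τZ}. Then K = τ²(Λ(τ)/τ)′, and Λ(τ)/τ → EZ as τ → 0. Integration gives Λ(τ) − τEZ ≤ σ²τ² for |τ| ≤ 1/200. Apply Markov's inequality with τ = ±u/(2σ²), which lies in this range. ∎

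### B. Concentration of the Throughput

**Lemma 3.** *For every pseudometric d ≤ 1 on V there is a random set S with*
$$d(u,v)/3\ \le\ P[S\text{ separates }u,v]\ \le\ C_0L\,d(u,v)\qquad\text{for all }u,v.$$

**Proof.** Take the weights of (P3), and let ρ(u,v) be the total weight of the sets separating u and v. Take each U an independent Poisson(β_U) number of times, and let S be the symmetric difference of all sets taken.

Then S separates u and v exactly when a Poisson(ρ(u,v)) variable is odd. This has probability (1−e^{−2ρ})/2. It is at most ρ ≤ C₀Ld, and at least (1−e^{−2d})/2 ≥ d/3. ∎

**Theorem 4 (Chernoff bound for concurrent flow).** *There is an absolute constant c > 0 with the following property. Consider an undirected network with independent capacities in {0} ∪ [1/κ,1] and any traffic matrix. Let λ = min_i E F_i(X). For all α > 0 and 0 < ε ≤ 1,*
$$\min\Big\{P[\theta\le\alpha],\ P[\theta\ge(1+\varepsilon)\alpha]\Big\}\ \le\ 3\exp\Big(-\frac{c\,\varepsilon^2\lambda}{\kappa L^2}\Big).$$
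*In particular, if $\theta_0>0$ is a median of θ, the right side bounds both $P[\theta\le\theta_0/(1+\varepsilon)]$ and $P[\theta\ge(1+\varepsilon)\theta_0]$.*

**Proof.** Take c = 10⁻⁷/C₀. We may assume λ ≥ 10⁷κL², since otherwise the bound exceeds 1. Rescale the demands so that α = 1.

Let 𝓑 be the event that some pair s_i, t_i is disconnected. There are at most 2m² distinct pairs, and EN_i ≥ λ. By Theorem 1,
$$P(\mathcal B)\le2m^2e^{-\lambda/2}\le e^{-\lambda/200}/m.$$
We use Theorem 3 with M = λ and exceptional event 𝓑.

*Step 1: every pair keeps a large flow.* We check that Z_i = min(F_i, λ) is κλ-cut-bounded at each x ∉ 𝓑. If F_i(x) ≥ λ, all gains vanish and we take S = ∅. Otherwise let S be a side of a minimum s_i–t_i cut. At most κλ working links cross S, and only links crossing S have positive gain. A link joining two components of x would be a bridge. No simple path between two nodes of one component uses such a bridge, which gives condition 3.

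Theorem 3 now gives
$$P\big[|Z_i-\mathbb EZ_i|\ge\lambda/4\big]\le q:=2\exp\Big(-\frac{\lambda}{1.28\cdot10^6\,\kappa L}\Big)\le\frac1m.$$
If EZ_i ≤ λ/2, then P[F_i ≥ λ] ≤ q. As F_i ≤ m, this would give EF_i ≤ λ/2 + 1 < λ. Hence EZ_i > λ/2 and P[F_i < λ/4] ≤ q. With a = λ/4,
$$P[\exists i:\ F_i<a]\le2m^2q\le\exp\Big(-\frac{\lambda}{2\cdot10^6\,\kappa L}\Big).\tag6$$

*Step 2: a version of θ with bounded gains.* Call (ℓ,y) *admissible* if
$$\ell\in[0,1]^E,\qquad 0\le y_i\le\min\{1,\operatorname{dist}_\ell(s_i,t_i)\},\qquad\sum_id_iy_i=a.$$
Define
$$Z(x)=\min\Big\{2a,\ \min_{(\ell,y)\text{ admissible}}\sum_ex_e\ell_e\Big\},$$
where an empty minimum is +∞. This function is nondecreasing, takes values in [0,λ], and has gains at most 1. By (1),
$$\theta(x)\ge1+\varepsilon\ \Longrightarrow\ Z(x)\ge(1+\varepsilon)a.\tag7$$

Suppose instead that θ(x) ≤ 1 and all F_i(x) ≥ a. Multiply an optimal solution of (1) by a. The resulting (ℓ,y) has cost at most a. A maximum s_i–t_i flow uses only paths of ℓ-length at least y_i, so
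$$y_iF_i(x)\le\sum_e x_e\ell_e\le a.$$
Thus y_i ≤ 1, and truncating ℓ at 1 gives an admissible pair. Therefore
$$\theta(x)\le1\ \text{ and }\ \min_iF_i(x)\ge a\ \Longrightarrow\ Z(x)\le a.\tag8$$

*Step 3: Z is cut-bounded.* Fix x ∉ 𝓑. If Z(x) = 2a, all gains vanish. Otherwise take an optimal admissible pair (ℓ,y). Then
$$\sum_{e\text{ working}}\ell_e\le\kappa Z(x)\le\kappa\lambda.$$
Let d(u,v) be the smaller of 1 and the ℓ-distance from u to v through working links. It is a pseudometric with d(s_i,t_i) ≥ y_i.

Fix a link e = uv. Define ℓ′ by giving e length d(u,v), giving every other failed link length 1, and keeping ℓ on the other working links. Each link is now at least as long as the d-distance between its endpoints. By the triangle inequality, (ℓ′,y) is admissible. When x_e is set to 1, its cost is at most Z(x) + d(u,v). Hence
$$\Delta_e(x)\le d(u,v).\tag9$$

If u and v lie in different components of x, give e length 0 instead. A simple s_i–t_i path that uses another failed link has length at least 1 ≥ y_i. A simple s_i–t_i path that uses no other failed link must avoid e, because e is then a bridge and s_i, t_i lie in one component. So the pair is still admissible, and Δ_e(x) = 0.

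Take S from Lemma 3. Condition 2 follows from (9). The expected number of working links crossing S is at most C₀L Σ_{e working} ℓ_e ≤ C₀κλL. So Z is B-cut-bounded at x with B = C₀κλL.

*Step 4: conclusion.* Either EZ ≥ a + εa/2 or EZ ≤ a + εa/2. Apply Theorem 3 with u = εa/2 = ελ/8. At least one of the events Z ≤ a and Z ≥ (1+ε)a has probability at most
$$2\exp\Big(-\frac{\varepsilon^2\lambda}{5.12\cdot10^6\,C_0\kappa L^2}\Big).$$
Together with (6), (7) and (8), this proves the first assertion. For the second, take α = θ₀/(1+ε) and α = θ₀. In each case the tail in question is the smaller of the two probabilities. ∎

**Remark.** Comparing θ directly with the sparsest cut would lose a logarithmic factor in θ itself. Here the embedding is used only to bound gains.

### C. Estimating the Exponent of a Traffic Matrix

Put ν_i = EN_i and ν = min_i ν_i.

> **Algorithm 2 (NINES for many flows).**
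> 1. Draw O(log(m/δ)) batches of 100 ordinary failure configurations.
> 2. In each configuration compute θ by linear programming, and every N_i by maximum flow.
> 3. If more than 3/8 of the configurations have θ < 1+ε, return "overloaded".
> 4. Otherwise let $\hat\nu_i$ be the median of the batch averages of N_i, and return $\hat\nu=\min_i\hat\nu_i$.

**Theorem 5.** *In the setting of Theorem 4, if the traffic matrix has headroom ε ∈ (0,1], then*
$$\frac{c\,\varepsilon^2}{3\kappa^2L^2}\,\nu\ \le\ \ln\frac1{P[\theta<1]}\ \le\ \nu\ln\frac{2em}{p_{\min}}.\tag{10}$$
*On any such network and traffic matrix, with or without headroom, Algorithm 2 runs in polynomial time and is correct in the following sense with probability at least 1−δ. If it returns "overloaded", then P[θ < 1+ε] ≥ 1/4. Otherwise the matrix has headroom ε and $\nu/2\le\hat\nu\le3\nu/2$.*

**Proof.** Put A = cε²λ/(κL²). Headroom gives P[θ ≤ 1] ≤ 1/2 ≤ P[θ ≥ 1+ε]. By Theorem 4, the exponent is at least
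$$\max\{\ln2,\ A-\ln3\}\ge A/3.$$
Since λ ≥ ν/κ, the lower bound follows.

Headroom also implies that every pair is connected with probability at least 1/2, so ν ≥ 1/2. Disconnecting a pair with ν_i = ν forces θ = 0. The upper bound follows from Theorem 1 and Ω ≤ m/p_min.

By Hoeffding's inequality, the frequency in step 3 is within 1/8 of P[θ < 1+ε], except with probability δ/2. If the matrix has headroom ε, Lemma 1 shows that each batch average is within ν_i/2 of ν_i with probability at least 0.88. A union bound over the at most 2m² pairs shows that all medians are that accurate, except with probability δ/2. ∎

**Remark.** The approximation factor is O(κ²ε⁻² log² m · log(m/p_min)). It is polylogarithmic when κ and ε are fixed and p_min ≥ 1/poly(m).

## VI. Evaluation on Illustrative Networks

The following examples are analytic. All links have capacity 1 and fail with probability 1/2.

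**The most likely SEED can be misleading.** Join s to t by j·2^h disjoint paths of h links each. The most likely SEED has exponent j·2^h ln 2. The true exponent is −j·2^h ln(1−2^{−h}), which lies between j and 2j. The minimum cut is thus wrong by a factor of order 2^h, while ν = j has the right order.

**Counting pivotal links is not enough.** Let G₀ be a single link. Let G_{h+1} be the five-link Wheatstone bridge with every link replaced by a copy of G_h.

The bridge has reliability polynomial 2r²+2r³−5r⁴+2r⁵. At r = 1/2 its value is 1/2 and its derivative is 13/8. So G_h is connected with probability 1/2, and by Russo's formula it has (13/8)^h links pivotal for connectivity on average. Theorem 1 gives 1/2 ≤ ν ≤ 2 ln 2 for G_h.

Place j copies of G_h in parallel. Then λ = Θ(j), but the Efron–Stein variance bound is at least
$$j(13/8)^h/4\ \ge\ j(m/j)^{0.3}/4.$$
It gives no relative concentration unless j is polynomial in m. Theorem 4 gives concentration as soon as j/log² m → ∞.

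**The dependence on ε and λ is correct.** With 2λ parallel links, θ is proportional to a Binomial(2λ, 1/2) variable. For λ^{−1/2} ≤ ε ≤ 1/2, both relative deviations of size ε have probability exp(−O(ε²λ)). For fixed κ, the exponent in Theorem 4 can therefore be improved by at most a factor O(log² m).

## VII. Applications in Capacity Planning

In FAVE each flow has its own availability target. A poorly connected flow should not reduce the guarantee of a well-connected one.

Order the flows so that ν₁ ≥ ν₂ ≥ ⋯. In each failure configuration, serve the longest prefix whose demands can be routed together. Call this the *priority policy*.

**Theorem 6.** *In the setting of Theorem 4, suppose the traffic matrix has headroom ε ∈ (0,1]. Let μ_i be the probability that the priority policy does not serve flow i. Let μ_i⁰ be the probability that s_i and t_i are disconnected. Then for every i,*
$$\frac{c\,\varepsilon^2}{3\kappa^2L^2\ln(2em/p_{\min})}\,\ln\frac1{\mu_i^0}\ \le\ \ln\frac1{\mu_i}\ \le\ \ln\frac1{\mu_i^0}.$$

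**Proof.** No policy serves a disconnected flow, which gives the right inequality. Flow i is served exactly when flows 1,…,i can be routed together. This prefix has headroom ε, and its least expected path count is ν_i. Apply the lower bound in (10) to the prefix. Then use ln(1/μ_i⁰) ≤ ν_i ln(2em/p_min), which follows from Theorem 1. ∎

**Insight 1.** *With headroom, path diversity sets the number of nines.* Up to the factor in Theorem 6, each flow gets the exponent it would have with a negligible demand and the whole network to itself.

**Insight 2.** *Sales projection reduces to a test on typical configurations.* If a proposed set of flows has headroom ε, which ordinary sampling can certify, then Theorem 6 gives each flow an explicit availability guarantee.

## VIII. Conclusion

We approximated the two-terminal unavailability exponent within a logarithmic factor on all networks with μ ≤ 1/2, without SEEDs. We also proved that concurrent flow concentrates on undirected networks of comparable capacities whenever each demand pair is well connected in expectation. With headroom, this gives estimates and per-flow guarantees for arbitrary traffic matrices.

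The results have limits. They approximate the exponent, and do not give μ within a small relative error. The constant in Theorem 4 is too small to be useful on present-day backbones. The multiple-flow results assume optimal splittable rerouting, so they do not cover the shortest-path policy simulated in [1]. We do not know whether they extend to directed networks or hold without the dependence on κ. We also do not know whether the two-terminal exponent has a constant-factor approximation without slack.
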